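\documentclass[10pt]{article}

\usepackage[T1]{fontenc}
\usepackage{a4wide}
\usepackage{amssymb,amsmath,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{defi}{Definition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{prop}{Proposition}

\newcommand{\F}[1]{{GF(#1)}}
\newcommand{\Rk}{\operatorname{Rk}}
\newcommand{\qb}[2]{\genfrac{[}{]}{0pt}{}{#1}{#2}}
\renewcommand{\qedsymbol}{$\blacksquare$}

\begin{document}

\title{Smallest maximal codes in rank metric}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The greedy proof of the Gilbert--Varshamov (GV) bound stops at a maximal code, that is, a code to which no word can be added at distance at least $d$ from all the others. We study how small such a code can be in rank metric, for $m\times n$ matrices over $\F{q}$ with $2\le d\le n\le m$. Codes are not assumed to be linear.
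We show that every maximal code has at least $d/(210(m-d+1))$ times the size given by the GV bound.
We show that some maximal code has at most $8q^n mn\ln q$ times this size, so that the asymptotic GV curve for square matrices is reached by maximal codes.
When $q$ and $m-d$ are fixed and $n$ grows, the size of the smallest maximal code is at least linear and at most quadratic in $n$. In particular, for all $q$ and all $n\ge 22$, the smallest maximal partial spread of $PG(2n-1,q)$ by $(n-1)$-spaces has between $n(q-1)/210$ and $2q^2n^2\ln q+1$ members.
We also show that, for fixed $q$, the smallest set of $n\times n$ matrices with covering radius less than $n$ has $n^{1+o(1)}$ elements.
\end{abstract}

\section{Introduction}

Codes in rank metric are sets of $m\times n$ matrices over a finite field, two matrices being at distance equal to the rank of their difference. They go back to Delsarte \cite{Delsarte}, Gabidulin \cite{Gabidulin} and Roth \cite{Roth}, who showed that the Singleton bound of this metric is attained for all parameters. The optimal codes are called MRD-codes. Rank metric has since been used in network coding \cite{SKK} and in space-time coding \cite{LuKumar}, where the case of distance $d=n$ corresponds to full diversity.

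In \cite{Loidreau}, Loidreau obtains a Gilbert--Varshamov (GV) bound by adding words one at a time. If $\mathcal{B}_{d-1}$ denotes the volume of a ball of radius $d-1$, the procedure cannot stop before it has produced $q^{mn}/\mathcal{B}_{d-1}$ words. For square matrices and rate $R$ this gives the curve $d/n\sim 1-\sqrt{R}$. He observes that the bound is of limited use as an existence result, since MRD-codes do better. But the proof applies to {\em every} run of the procedure, whereas MRD-codes are its best runs. This leaves a question: is the GV bound right for the worst run? In other words, how small can a maximal code be?

Maximality was related to the covering radius by Byrne and Ravagnani \cite{BR}, and coverings without a distance condition were studied by Gadouleau and Yan \cite{GY08,GY09}. One construction of \cite{GY08} settles the question up to a constant factor for very rectangular matrices, $m\ge n+d-1$. We have not found the question treated for general parameters.

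For $m=n=d$ it is the problem of the smallest maximal partial spread of $PG(2n-1,q)$. For $n=2$, Glynn \cite{Glynn} proved the lower bound $2q$ by counting moments, and G\'acs and Sz\H{o}nyi \cite{GS} obtained examples of size $O(q\log q)$ by a probabilistic argument. We use both kinds of argument. The smallest size is known when subspaces of dimension $n$ are placed in a vector space of dimension at least $3n-1$ \cite{HLNS}. In dimension $2n$, the lower bounds known to us come from blocking sets and do not grow with $n$, see \cite{Beutelspacher,Govaerts}, and we know of no earlier family of size polynomial in $n$ for fixed $q$.

In a first part we fix the notation and define the density of a maximal code, which is the ratio of its size to the GV bound.

Then we show that balls of radius $d-1$ centered on the words of any code of distance $d$ leave almost the same proportion of the space uncovered as independent random balls would. This holds when $d/(m-d+1)$ is large and the density is at most a small multiple of it. It follows that every maximal code has density at least $d/(210(m-d+1))$. The asymptotic independence of the coranks of two distant translates of a random matrix, or of a fixed number of scalar translates, is contained in the work of Lee \cite{Lee}, who also uses joint moments. Here the number of translates grows with $n$, and the error has to be exponentially small. Estimates based on pairs of subspaces were used for a related problem by Gruica and Ravagnani \cite{GR}.

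Concerning upper bounds, we obtain small maximal codes by completing the words of a smaller MRD-code with random entries. One construction works for all parameters and reaches the curve $d/n\sim1-\sqrt R$. A second one, for $d$ close to $m$, gives $O(n^2)$ words when $q$ and $m-d$ are fixed. In this range the GV bound stays bounded, and MRD-codes have exponential size.

In the last part we drop the distance condition. For square matrices, radius $n-1$ and fixed $q$, we show that the lower bound survives up to a logarithmic factor.

\section{Maximal codes in rank metric}

In the whole paper $2\le d\le n\le m$; the case $n>m$ follows by transposition. Matrices have entries in $\F{q}$ and act on column vectors, and $\nu(X)$ is the dimension of the kernel of $X$. We put
\[
a=n-d+1,\qquad b=m-d+1,\qquad p=\mathcal{B}_{d-1}/q^{mn}.
\]
Thus two $m\times n$ matrices $A$ and $C$ are at distance less than $d$ if and only if $\nu(A-C)\ge a$, and this has probability $p$ when $A$ is uniformly random.

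\subsection{Bounds on Gaussian binomials and balls}

The number of subspaces of dimension $r$ in $\F{q}^k$ is written $\qb{k}{r}$. It is zero for $r>k$ and is always at most $q^{kr}$. Since $\prod_{i\ge1}(1-2^{-i})>1/4$, we have
\begin{equation}\label{Eq:Gauss}
q^{r(k-r)}\le \qb{k}{r}\le 4\,q^{r(k-r)}\qquad (0\le r\le k).
\end{equation}
For $r\le n$, the probability that $r$ independent uniform vectors of $\F{q}^n$ are linearly independent is at least $\max(1/4,\,1-q^{r-n})$.

For a uniform $m\times n$ matrix $A$, the expected number of subspaces of dimension $r$ in its kernel is
\begin{equation}\label{Eq:Beta}
\beta_r=E\qb{\nu(A)}{r}=\qb{n}{r}q^{-mr},\qquad\mbox{and}\qquad
\frac{\beta_r}{\beta_{r-1}}=q^{-m}\,\frac{q^{n-r+1}-1}{q^r-1}\quad(1\le r\le n).
\end{equation}

\begin{prop}[see \cite{GY08}]\label{Prop:Ball}
We have $q^{-ab}\le p\le\beta_a\le 4q^{-ab}$ and $p\le 3/4$.
\end{prop}

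\begin{proof}
Given the first $d-1$ columns, fix a space of dimension $d-1$ containing them. The other $a$ columns lie in it with probability $q^{-ab}$. The next two inequalities are the union bound and (\ref{Eq:Gauss}). Finally $A$ has rank $n$ with probability at least $1/4$.
\end{proof}

\subsection{Density of a maximal code}

\begin{defi}
A {\em $d$-code} is a set of $m\times n$ matrices at pairwise rank distance at least $d$. It is {\em maximal} if no larger $d$-code contains it. The {\em density} of a $d$-code with $M$ words is
\[
\lambda=Mp=\frac{M\,\mathcal{B}_{d-1}}{q^{mn}}.
\]
The smallest density of a maximal $d$-code is denoted by $\Delta_q(m,n,d)$.
\end{defi}

A $d$-code is maximal exactly when the balls of radius $d-1$ around its words cover the space. The GV bound is therefore the inequality $\Delta_q(m,n,d)\ge1$. Following \cite{Loidreau}, a code is {\em on GV} if $(M-1)p<1\le Mp$. Its density is then less than $2$.

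\subsection{Partial spreads}\label{Section:Spreads}

By a partial spread of $PG(2n-1,q)$ we mean a set of subspaces of dimension $n$ of $\F{q}^n\times\F{q}^n$ which meet pairwise in $\{0\}$. Coordinates can be chosen so that one member is $\{0\}\times\F{q}^n$. The complements of this subspace are the graphs $\{(x,Cx)\}$ of the $n\times n$ matrices $C$, and two graphs meet in $\{0\}$ if and only if the difference of the matrices is invertible. Hence the smallest size $\sigma_q(n)$ of a maximal partial spread is one more than the smallest size of a maximal $n$-code of $n\times n$ matrices.

\section{Lower bounds and codes on GV}

A given matrix lies outside $M$ independent random balls with probability $(1-p)^M$. The main result of this section compares an arbitrary $d$-code with this model.

\begin{theorem}\label{Theo:Uncovered}
Let $\mathcal{C}$ be a $d$-code with $M$ words and density $\lambda$. Let $\pi$ be the proportion of $m\times n$ matrices at distance at least $d$ from all the words of $\mathcal{C}$. Then
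\[
\left|\frac{\pi}{(1-p)^M}-1\right|\le 10\,\exp\left(15\lambda-\frac{d}{12(m-d+1)}\right).
\]
\end{theorem}

\begin{corollary}\label{Cor:Lower}
We have
\[
\Delta_q(m,n,d)\ge\frac{d}{210\,(m-d+1)}.
\]
In particular no code on GV is maximal when $d\ge420(m-d+1)$, and $\sigma_q(n)>n(q-1)/210$.
\end{corollary}

\begin{proof}
A maximal code has $\pi=0$ and $\lambda\ge1$, so that $d/(12b)\le15\lambda+\ln10\le17.5\,\lambda$. For $m=n=d$ we have moreover $p\le\beta_1<1/(q-1)$.
\end{proof}

To prove the theorem, we first show that the kernels of $A-C$, for a limited number of codewords $C$, have almost the joint moments of independent kernels. We then pass from moments to probabilities with a sieve. In this section $A$ is a uniformly random $m\times n$ matrix.

\subsection{A bound on the joint moments}

\begin{lemma}\label{Lemma:Moments}
Let $C_1,\ldots,C_k$ be distinct words of a $d$-code, let $r_1,\ldots,r_k$ be positive integers with sum $r\le n$, and let
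\[
\Theta=\frac{1}{\beta_{r_1}\cdots\beta_{r_k}}\;E\prod_{i=1}^k\qb{\nu(A-C_i)}{r_i}.
\]
\begin{enumerate}
\item If $r+k(m-n)\le d/8$, then $|\Theta-1|\le16\,q^{-d/2}$.
\item If $m=n=d$ and all the $r_i$ are equal to $1$, then $\Theta\le1+O_n(1/q)$.
\end{enumerate}
\end{lemma}

\begin{proof}
The product counts the tuples of subspaces $Z=(Z_1,\ldots,Z_k)$ with $\dim Z_i=r_i$ and $Z_i\subseteq\ker(A-C_i)$. Call a tuple {\em direct} if the sum of its members is direct, and write $\Theta=\Theta_0+\Theta_1$ for the contributions of the direct tuples and of the others.

A given direct tuple is counted with probability $q^{-mr}$. So $\Theta_0$ is the proportion of direct tuples among all tuples of these dimensions, and
\[
1-q^{r-n}\le\Theta_0\le1.
\]

If $Z$ is not direct, there is a direct tuple $Y$ with $Y_i\subseteq Z_i$ and with the same sum $V$. Write $\dim Y_i=r_i-\delta_i$ and $|\delta|=\sum_i\delta_i\ge1$. Define
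\[
W_i=\Big\{\sum_{j\ne i}v_j~\Big|~v_j\in Y_j,\ \sum_{j\ne i}(C_j-C_i)v_j=0\Big\},
\qquad w(Y)=\max_i\,\dim W_i .
\]
These depend on $Y$ and not on $A$. The event that $Y_j\subseteq\ker(A-C_j)$ for all $j$ has probability $q^{-m(r-|\delta|)}$, and on this event
\[
V\cap\ker(A-C_i)=Y_i\oplus W_i .
\]
Therefore at most $\prod_i\qb{w(Y)}{\delta_i}$ counted tuples $Z$ lead to a given $Y$.

We now bound the proportion, among all tuples $Y$ of dimensions $r_i-\delta_i$, of those which are direct and have $w(Y)=w\ge1$. Draw $r-|\delta|$ independent uniform vectors $x_t$ of $\F{q}^n$, in blocks of sizes $r_j-\delta_j$. With probability at least $1/4$ each block is linearly independent, and conditionally on this the spans of the blocks form a uniform tuple $Y$. Fix $i$, and put $y_t=(C_j-C_i)x_t$ when $x_t$ belongs to a block $j\ne i$. Before conditioning, the $y_t$ are independent random vectors, and each of them takes any given value with probability at most $q^{-d}$.

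If $Y$ is direct and $\dim W_i=w$, then the $y_t$ satisfy a space of linear relations of dimension $w$. A given space of relations, written in reduced echelon form, determines $w$ of the $y_t$ from the others. So it is satisfied with probability at most $q^{-dw}$. There are at most $4q^{w(r-|\delta|-w)}$ such spaces and $k$ choices for $i$. Taking the conditioning into account, the proportion is at most $16k\,q^{w(r-|\delta|-w-d)}$. Hence
\begin{equation}\label{Eq:Theta}
\Theta_1\le16k\sum_{w\ge1}\ \sum_{\delta}\ q^{w(r-|\delta|-w-d)}\prod_{i=1}^k\qb{w}{\delta_i}\frac{\beta_{r_i-\delta_i}}{\beta_{r_i}},
\end{equation}
where $0\le\delta_i\le\min(w,r_i)$ in the inner sum.

\begin{itemize}
\item {\em First case.} For $1\le t\le r_i$ we have $t\le n-t+1$, so (\ref{Eq:Beta}) gives $\beta_{t-1}/\beta_t\le q^{m-n+2r_i-1}$. The product in (\ref{Eq:Theta}) is thus at most $q^{w|\delta|}\,q^{w(k(m-n)+2r-k)}$. There are at most $(w+1)^k\le q^{wk}$ choices for $\delta$. Since $k\le d/8\le q^{d/8}$, we obtain
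\[
\Theta_1\le16k\sum_{w\ge1}q^{w(3r+k(m-n)-d)-w^2}\le16k\,q^{-5d/8}\le16\,q^{-d/2}.
\]
On the other side $\Theta\ge\Theta_0\ge1-q^{-d/2}$.

\item {\em Second case.} Here $r=k\le n$, $\beta_0/\beta_1\le q$ and $\qb{w}{1}\le2q^{w-1}$. Each term of (\ref{Eq:Theta}) is at most $2^kq^{w(k-n)-w^2}\le2^kq^{-w^2}$, and there are at most $2^k$ choices for $\delta$. Hence $\Theta_1=O_n(1/q)$. \qedhere
\end{itemize}
\end{proof}

\subsection{A sieve for the dimension of the kernel}

We need inequalities of Bonferroni type. Say that a finitely supported sequence $(x_l)_{l\ge0}$ of non-negative reals {\em envelops} a real $x\ge0$ if
\[
(-1)^L\Big(\sum_{l=0}^L(-1)^lx_l-x\Big)\ge0\qquad\mbox{for all }L\ge0.
\]
In that case $x=\sum_l(-1)^lx_l$, and
\begin{equation}\label{Eq:Trunc}
\Big|x-\sum_{l<L}(-1)^lx_l\Big|\le x_L\qquad\mbox{for all }L\ge1.
\end{equation}
For an integer $\nu\ge0$ we put
\[
f_0(\nu)=1,\qquad f_l(\nu)=q^{\binom l2}\qb{a+l-2}{a-1}\qb{\nu}{a+l-1}\quad(l\ge1).
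\]

\begin{lemma}\label{Lemma:Sieve}
The sequence $(f_l(\nu))_{l\ge0}$ envelops $\mathbf{1}_{\nu<a}$. If $(x_l)$ envelops $x$ and $(y_l)$ envelops $y$, then their convolution envelops $xy$.
\end{lemma}

\begin{proof}
Let $S_L(\nu)=\sum_{l\le L}(-1)^lf_l(\nu)$. If $L=0$ or $\nu<a$, then $S_L(\nu)=1$ and the required inequality holds. Let $L\ge1$ and $\nu=a-1+u$ with $u\ge0$. The identities
\[
\qb{\nu+1}{r}-\qb{\nu}{r}=q^{\nu+1-r}\qb{\nu}{r-1},\qquad
\qb{a+l-2}{a-1}\qb{\nu}{a+l-2}=\qb{\nu}{a-1}\qb{u}{l-1}
\]
give
\[
S_L(\nu+1)-S_L(\nu)=-q^u\qb{\nu}{a-1}\sum_{i=0}^{L-1}(-1)^iq^{\binom i2}\qb ui .
\]
For $u=0$ this is $-1$, so $S_L(a)=0$. For $u\ge1$, the rule $\qb ui=q^i\qb{u-1}{i}+\qb{u-1}{i-1}$ makes the last sum telescope to $(-1)^{L-1}q^{\binom L2}\qb{u-1}{L-1}$. Hence $(-1)^LS_L(\nu)$ is non-decreasing for $\nu\ge a$, which proves the first assertion.

For the second one, we write
\[
\sum_{i+l\le L}(-1)^{i+l}x_iy_l-xy
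=\sum_{i\le L}(-1)^ix_i\Big(\sum_{l\le L-i}(-1)^ly_l-y\Big)+y\Big(\sum_{i\le L}(-1)^ix_i-x\Big).
\]
Every term on the right becomes non-negative when multiplied by $(-1)^L$.
\end{proof}

\subsection{Proof of the theorem}

\begin{proof}[Proof of theorem \ref{Theo:Uncovered}]
We start with the independent model. Let
\[
\varphi_0=1,\qquad \varphi_l=E f_l(\nu(A))=q^{\binom l2}\qb{a+l-2}{a-1}\beta_{a+l-1}\quad(l\ge1).
\]
By lemma \ref{Lemma:Sieve} this sequence envelops $1-p$. For $l\ge1$ and $a+l\le n$, formula (\ref{Eq:Beta}) gives
\[
\frac{\varphi_{l+1}}{\varphi_l}
=q^l\,\frac{q^{a+l-1}-1}{q^l-1}\cdot q^{-m}\,\frac{q^{n-a-l+1}-1}{q^{a+l}-1}
\le\frac{q^{-a}}{q^l-1}\le\frac1{l+1},
\]
and $\varphi_{l+1}=0$ when $a+l>n$. Hence $p\ge\varphi_1-\varphi_2\ge\varphi_1/2$, and $\varphi_l\le2p/l!$ for all $l\ge1$. Consider the polynomial
\[
\Gamma(x)=\Big(\sum_l\varphi_lx^l\Big)^M=\sum_l\gamma_lx^l .
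\]
Using $p\le3/4$ for the second inequality, we have
\begin{equation}\label{Eq:Gamma}
\Gamma(1)\le\Gamma(2)\le\big(1+2p(e^2-1)\big)^M\le e^{13\lambda},
\qquad \Gamma(-1)=(1-p)^M\ge e^{-2\lambda}.
\end{equation}

Let $L=\lfloor d/(8b)\rfloor$. We claim that
\begin{equation}\label{Eq:Claim}
|\pi-\Gamma(-1)|\le5\cdot2^{-L}\,\Gamma(2).
\end{equation}
This is trivial if $L=0$, so let $L\ge1$. Write $\mathcal{C}=\{C_1,\ldots,C_M\}$ and
\[
\Phi_l=\sum_{l_1+\cdots+l_M=l}E\prod_{i=1}^Mf_{l_i}\big(\nu(A-C_i)\big).
\]
We apply lemma \ref{Lemma:Sieve} for each $A$ and take the expectation. This shows that $(\Phi_l)$ envelops $\pi$.

For $1\le l\le L$, each term of $\Phi_l$ is a multiple of a joint moment, taken over the $k$ indices with $l_i\ge1$ and with $r_i=a+l_i-1$. These parameters satisfy
\[
r+k(m-n)=\sum_{l_i\ge1}(b+l_i-1)\le bl\le d/8 .
\]
Lemma \ref{Lemma:Moments} therefore gives $|\Phi_l-\gamma_l|\le\varepsilon\gamma_l$ for all $l\le L$, where
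\[
\varepsilon=16\,q^{-d/2}\le2^{4-4L}\le2^{1-L}\le1 .
\]
Together with (\ref{Eq:Trunc}), this yields
\[
|\pi-\Gamma(-1)|\le\Phi_L+\varepsilon\sum_{l<L}\gamma_l+\sum_{l\ge L}\gamma_l
\le2\gamma_L+2^{1-L}\Gamma(1)+2^{-L}\Gamma(2),
\]
and (\ref{Eq:Claim}) follows since $\gamma_L\le2^{-L}\Gamma(2)$. It remains to divide by $\Gamma(-1)$, and to use (\ref{Eq:Gamma}) and $2^{-L}\le2e^{-d/(12b)}$.
\end{proof}

\paragraph{Particular case of large fields}
We have not optimized the constant $210$. For partial spreads over large fields, the same moments give a much better one.

\begin{prop}\label{Prop:LargeQ}
For fixed $n$ and $q\rightarrow\infty$, we have $\sigma_q(n)\ge(\lceil n/2\rceil-o(1))\,q$.
\end{prop}

\begin{proof}
Let $m=n=d$, and let $C_1,\ldots,C_k$ be distinct words of an $n$-code, with $k\le n$. We first show that
\begin{equation}\label{Eq:Indep}
\Pr(A-C_i\mbox{ is singular for all }i)=q^{-k}\big(1+O_n(1/q)\big).
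\end{equation}
The upper bound follows from the second part of lemma \ref{Lemma:Moments}.

For the lower bound, let a prime denote the deletion of the last row. Choose non-zero vectors $z_i\in\ker(A'-C_i')$ depending only on $A'$. If they are linearly independent, the last row of $A$ gives $(A-C_i)z_i=0$ for all $i$ with probability $q^{-k}$. Otherwise, after renumbering and scaling, we have $z_{t+1}=z_1+\cdots+z_t$ with $z_1,\ldots,z_t$ independent and $1\le t\le n-1$. Then
\[
\sum_{i=1}^t(C_i'-C_{t+1}')z_i=0 .
\]
This linear system has $q^{nt-n+1}$ solutions. A solution made of independent vectors satisfies $A'z_i=C_i'z_i$ for all $i\le t$ with probability $q^{-(n-1)t}$, and its $q-1$ non-zero multiples define the same event. Each choice of indices thus contributes a probability at most $q^{t-n+1}/(q-1)\le1/(q-1)$. This proves (\ref{Eq:Indep}).

Put $r=\lceil n/2\rceil$, and suppose that a sequence of maximal $n$-codes with $q\to\infty$ has $M/q\rightarrow\mu<r$. The GV bound gives $\mu\ge1$. Let $X$ be the number of codewords $C$ such that $A-C$ is singular. By maximality $X\ge1$. By (\ref{Eq:Indep}), the factorial moments of $X$ of order at most $n$ tend to those of a Poisson variable $Y$ of mean $\mu$.

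The Charlier polynomial
\[
P(x)=\sum_{i=0}^r\binom ri(-\mu)^{-i}\,x(x-1)\cdots(x-i+1)
\]
satisfies $E(P(Y)Q(Y))=0$ for every polynomial $Q$ of degree less than $r$ \cite{Szego}. Since $P(0)=1$ and $P(1)=1-r/\mu<0$, it has a root $\xi\in(0,1)$. For $Q(x)=P(x)/(x-\xi)$ we get
\[
E\big((Y-1)Q(Y)^2\big)=(\xi-1)\,E\big(Q(Y)^2\big)<0 .
\]
But $(x-1)Q(x)^2$ has degree $2r-1\le n$, so the left side is the limit of $E((X-1)Q(X)^2)\ge0$. This is a contradiction.
\end{proof}

\section{Random completions of MRD-codes}

A random part of an MRD-code is of no use for our problem, since any omitted word can be put back. We keep instead all the words of an MRD-code of smaller format, and complete each of them at random. In this section
\[
\tau=2mn\ln q .
\]

\begin{theorem}\label{Theo:Upper}
\hfill
\begin{enumerate}
\item There is a maximal $d$-code with at most $\tau q^{ab+n}$ words. Hence $\Delta_q(m,n,d)\le8q^n\,mn\ln q$.
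\item If $d>a(b+2)+2\log_q\tau$, there is a maximal $d$-code with at most $\tau q^{ab+a}$ words. Hence in this case $\Delta_q(m,n,d)\le8q^{n-d+1}\,mn\ln q$.
\end{enumerate}
\end{theorem}

Every maximal code has at least $q^{ab}/4$ words by proposition \ref{Prop:Ball}. The first part therefore shows that the asymptotic GV curve of \cite{Loidreau} is exactly the worst case of the greedy procedure.

\begin{corollary}
Fix $q$ and $0<R<1$. If $m=n\rightarrow\infty$ and $d/n\rightarrow1-\sqrt R$, then the size $M$ of the smallest maximal $d$-code satisfies $\log_qM\sim Rn^2$.
\end{corollary}

The condition of the second part holds for large $n$ when $m-d$ is fixed. For $m=n=d$ it reads $n>3+2\log_q(2n^2\ln q)$, which is true for all $q$ as soon as $n\ge22$. With corollary \ref{Cor:Lower} we obtain the following bounds.

\begin{corollary}
If $q$ and $m-d$ are fixed and $n\rightarrow\infty$, the size of the smallest maximal $d$-code is $\Omega(n)$ and $O(n^2)$. For every $q$ and every $n\ge22$,
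\[
\frac{n(q-1)}{210}<\sigma_q(n)\le2q^2n^2\ln q+1 .
\]
\end{corollary}

\subsection{Choosing one word in each set}

We use the following property of MRD-codes \cite{Delsarte,Gabidulin,Roth}. For $h\ge l\ge k\ge1$ there is a set $\mathcal{G}$ of $q^{hk}$ matrices of format $h\times l$ at pairwise distance at least $l-k+1$. Two of them cannot agree on a subspace of dimension $k$. By counting, we deduce:
\begin{equation}\label{Eq:MRD}
\mbox{if }\dim Z=k,\mbox{ every linear map }Z\rightarrow\F{q}^h\mbox{ is the restriction of exactly one }G\in\mathcal{G}.
\end{equation}

\begin{lemma}\label{Lemma:Choice}
Let $\mathcal{F}_1,\ldots,\mathcal{F}_M$ be non-empty sets of $m\times n$ matrices, such that matrices taken from different sets are at distance at least $d$. Let $p_i(A)$ be the proportion of elements of $\mathcal{F}_i$ at distance less than $d$ from $A$. Suppose that for every $A$, either some $p_i(A)$ equals $1$, or $\sum_ip_i(A)>\tau/2$. Then there is a maximal $d$-code with $M$ words.
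\end{lemma}

\begin{proof}
Choose one element in each set, uniformly and independently. This gives a $d$-code. A matrix $A$ can be added to it with probability $\prod_i(1-p_i(A))<e^{-\tau/2}=q^{-mn}$. So for some choice no matrix can be added.
\end{proof}

\begin{lemma}\label{Lemma:Rows}
Append $\rho\ge0$ independent uniform rows to a matrix $B$. The probability that the resulting matrix has a kernel of dimension at least $a$ is either equal to $1$, or at least $\frac12\qb{\nu(B)}{a}q^{-a\rho}$.
\end{lemma}

\begin{proof}
Let $u=\nu(B)-a$. There is nothing to prove if $u<0$, and the probability is $1$ if $u\ge\rho$. If $0\le u<\rho$, a given subspace of dimension $a$ of $\ker B$ is the whole new kernel with probability
\[
q^{-a\rho}\prod_{i=0}^{u-1}(1-q^{i-\rho})\ge q^{-a\rho}\Big(1-\sum_{i\ge2}q^{-i}\Big)\ge\tfrac12\,q^{-a\rho}.
\]
These events are disjoint.
\end{proof}

\subsection{Completion by random rows}

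For $d\le h\le m$, let $M_h$ be the size of an MRD-code of format $h\times n$ and distance $d$. That is, $M_h=q^{n(h-d+1)}$ if $h\le n$, and $M_h=q^{ha}$ if $h\ge n$.

\begin{prop}\label{Prop:Rows}
If $d\le h\le m$ and $M_h>\tau q^{ab}$, there is a maximal $d$-code with exactly $M_h$ words.
\end{prop}

\begin{proof}
Let $\mathcal{G}$ be such an MRD-code. For $G\in\mathcal{G}$, let $\mathcal{F}_G$ be the set of $m\times n$ matrices whose first $h$ rows form $G$. These sets are at pairwise distance at least $d$.

Fix $A$, let $A_1$ consist of its first $h$ rows, and put $\nu_G=\nu(A_1-G)$. By lemma \ref{Lemma:Rows}, either some $p_G(A)$ equals $1$, or
\begin{equation}\label{Eq:SumRows}
\sum_Gp_G(A)\ge\frac12\,q^{-a(m-h)}\sum_G\qb{\nu_G}{a}.
\end{equation}
\begin{itemize}
\item If $h\ge n$, property (\ref{Eq:MRD}) gives $\sum_G\qb{\nu_G}{a}=\qb na\ge q^{a(d-1)}$. Moreover $a(d-1)-a(m-h)=ha-ab$.

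\item If $h<n$, put $k=h-d+1=a-(n-h)$. The transpose of $A_1-G$ has a kernel of dimension $\nu_G-(n-h)$. Property (\ref{Eq:MRD}), applied to the transposed code, gives
\[
\sum_G\qb{\nu_G}{a}\ge\sum_G\qb{\nu_G-(n-h)}{k}=\qb hk\ge q^{k(d-1)}.
\]
Moreover $k(d-1)-a(m-h)=kn-ab$, because $m-h=b-k$.
\end{itemize}
In both cases the right side of (\ref{Eq:SumRows}) is at least $\frac12M_hq^{-ab}>\tau/2$, and lemma \ref{Lemma:Choice} applies.
\end{proof}

\begin{remark}
When $m\ge n+d-1$, one can take $h=b$ and append zero rows, as in \cite{GY08}. The last $d-1$ rows of any $A$ vanish on some subspace of dimension $a$, and by (\ref{Eq:MRD}) some codeword agrees with $A$ on it. Thus $\Delta_q(m,n,d)\le4$ in this range. Random rows are what removes the restriction on the format.
\end{remark}

\subsection{Completion by a random corner}

The codes of proposition \ref{Prop:Rows} have at least $q^n$ words. To go below this size we use block triangular matrices, whose distances are guaranteed by the diagonal blocks alone.

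\begin{prop}\label{Prop:Corner}
Let $s\ge1$ be an integer such that $q^{as}>\tau$ and $d-1-s\ge a(b+s)$. Then there is a maximal $d$-code with exactly $q^{a(b+s)}$ words.
\end{prop}

\begin{proof}
Put $N=d-1-s$, so that $m=(b+s)+N$ and $n=(a+s)+N$. Let $\mathcal{G}$ be an MRD-code of format $(b+s)\times(a+s)$ and distance $s+1$. It has $q^{a(b+s)}\le q^N$ words. We can therefore attach to its words distinct elements $D_G$ of $\F{q^N}$, viewed as $N\times N$ matrices. Let
\[
\mathcal{F}_G=\left\{\begin{pmatrix}G&0\\X&D_G\end{pmatrix}~\middle|~X\mbox{ of format }N\times(a+s)\right\}.
\]
Two matrices from different sets are at distance at least $(s+1)+N=d$.

Fix $A$, and cut it into blocks $A_{11},A_{12},A_{21},A_{22}$ of the same formats. Let $\rho=\Rk(A_{12})$, and let the rows of a matrix $P$ form a basis of the left kernel of $A_{12}$. Then $\nu(P)=\rho$. Put $B_G=P(A_{11}-G)$. By (\ref{Eq:MRD}), each subspace of dimension $a$ of $\F{q}^{a+s}$ lies in $\ker B_G$ for exactly $q^{a\rho}$ words $G$. Hence
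\begin{equation}\label{Eq:SumCorner}
\sum_G\qb{\nu(B_G)}{a}=\qb{a+s}{a}q^{a\rho}\ge q^{as+a\rho}.
\end{equation}

Now fix $G$ and let $C$ be uniform in $\mathcal{F}_G$. The last $N$ columns of $A-C$ do not depend on $X$. Let $N-u$ be their rank. Their left kernel has dimension $b+s+u$, and its vectors ending with $N$ zeros are spanned by the rows of $(P\ \ 0)$. So it has a basis formed by the rows of a matrix
\[
\begin{pmatrix}P&0\\P_1&P_2\end{pmatrix},
\]
in which $P_2$ has $\rho+u$ linearly independent rows. Reducing the first $a+s$ columns of $A-C$ modulo the last $N$, we find
\[
\nu(A-C)=u+\nu\begin{pmatrix}B_G\\P_1(A_{11}-G)+P_2(A_{21}-X)\end{pmatrix}.
\]
The lower block consists of $\rho+u$ independent uniform rows. Deleting $u$ of them raises the dimension of the kernel by at most $u$. Consequently $\nu(A-C)$ is at least the dimension of the kernel of $B_G$ with $\rho$ uniform rows appended.

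By lemma \ref{Lemma:Rows} and (\ref{Eq:SumCorner}), either some $p_G(A)$ equals $1$, or $\sum_Gp_G(A)\ge q^{as}/2>\tau/2$. We conclude with lemma \ref{Lemma:Choice}.
\end{proof}

\subsection{Proof of the theorem}

\begin{proof}[Proof of theorem \ref{Theo:Upper}]
If $M_m\le\tau q^{ab}$, we take an MRD-code of format $m\times n$, which is maximal by the Singleton bound. Otherwise let $h$ be the least integer with $M_h>\tau q^{ab}$. With the convention $M_{d-1}=1$, we have $M_h\le q^nM_{h-1}\le\tau q^{ab+n}$. Proposition \ref{Prop:Rows} gives the first part.

For the second part, let $s$ be the least integer with $q^{as}>\tau$. Then $s\ge1$ and $as\le a+\log_q\tau$, so that
\[
s+a(b+s)\le ab+2as\le a(b+2)+2\log_q\tau<d .
\]
Proposition \ref{Prop:Corner} gives a maximal code with $q^{ab+as}\le\tau q^{ab+a}$ words.

The bounds on $\Delta_q(m,n,d)$ follow from $p\le4q^{-ab}$.
\end{proof}

\section{Coverings without a distance condition}

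Lemma \ref{Lemma:Moments} depends on the minimum distance. One may ask whether a bounded number of balls of radius $n-1$ could cover the $n\times n$ matrices if their centers were allowed to be close. Let $K_q(n)$ be the least number of balls in such a covering. The sphere-covering bound is at most $q$ here. Gadouleau and Yan \cite{GY09} proved that $K_q(n)\le n(q-1)+1$, and their table gives $3\le K_2(n)\le n+1$ for $4\le n\le7$. Their upper bound turns out to be sharp up to a logarithmic factor when $q$ is fixed.

\begin{theorem}\label{Theo:Covering}
Let $C_1,\ldots,C_s$ be arbitrary $n\times n$ matrices over $\F{q}$. If $n\ge6s\lceil\log_q(2s+2)\rceil$, there is a matrix $A$ such that all the $A-C_i$ are invertible. Consequently, for all $n\ge2$,
\[
\frac{n}{6\lceil\log_q(2nq)\rceil}<K_q(n)\le n(q-1)+1 .
\]
\end{theorem}

We work in $\mathcal{E}=\F{q}^n\times\F{q}^n$, as in section \ref{Section:Spreads}. Let $T_i$ be the graph of $C_i$ and let $T_0=\{0\}\times\F{q}^n$. We look for a common complement of $T_0,T_1,\ldots,T_s$. The idea is to pass to a quotient in which subspaces that are too close become equal.

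Call a subspace $U$ {\em admissible} if $U\cap T_0=\{0\}$ and if $U$ lies in a common complement of $T_1,\ldots,T_s$. The zero subspace is admissible, because $T_0$ is such a complement.

\begin{lemma}\label{Lemma:Merge}
Let $U$ be admissible with $\dim U\le n-s$. Let $J$ be a non-empty subset of $\{1,\ldots,s\}$, and let $S=U+\sum_{i\in J}T_i$. If $\dim S>n+\dim U$, then $U$ is contained in an admissible subspace of $S$ of dimension $\dim U+1$.
\end{lemma}

\begin{proof}
Let $W\supseteq U$ be a common complement of $T_1,\ldots,T_s$. Since $\dim(W\cap S)=\dim S-n>\dim U$, we can write $W=H\oplus\langle x\rangle$ with $U\subseteq H$ and $x\in S$. Each $H+T_i$, for $i\ge1$, is a hyperplane of $\mathcal{E}$ which does not contain $x$.

Fix $j\in J$ and put $D=T_j\cap\bigcap_{i=1}^s(H+T_i)$. For every $v\in D$, the space $H\oplus\langle x+v\rangle$ is again a common complement of $T_1,\ldots,T_s$. Moreover
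\[
\dim D\ge n-s+1>\dim U=\dim\big(T_j\cap(U+T_0)\big).
\]
So $D$ is not contained in $U+T_0$, and there is $v\in D$ with $x+v\notin U+T_0$. The subspace $U\oplus\langle x+v\rangle$ has the required properties.
\end{proof}

\begin{proof}[Proof of theorem \ref{Theo:Covering}]
Put $h=\lceil\log_q(2s+2)\rceil$, so that $n\ge6hs$.

\begin{itemize}
\item {\em Merging close subspaces.} Start from $U=\{0\}$. Suppose that there is a set $J\subseteq\{1,\ldots,s\}$ with $|J|\ge2$ such that the spaces $U+T_i$, $i\in J$, are distinct and their sum $S$ satisfies
\[
\dim S-\dim U<n+3h(|J|-1).
\]
We then enlarge $U$ inside $S$ by lemma \ref{Lemma:Merge} until $\dim S=n+\dim U$. At that point $U+T_i=S$ for all $i\in J$. The number of distinct spaces among $U+T_1,\ldots,U+T_s$ has dropped by at least $|J|-1$, and $\dim U$ has grown by less than $3h(|J|-1)$. We repeat this as long as possible. Throughout, $\dim U\le3h(s-1)\le n-s$, so the lemma always applies.

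At the end, let $\overline T_0,\ldots,\overline T_t$, with $t\le s$, be the distinct images of $T_0,\ldots,T_s$ in $\overline{\mathcal{E}}=\mathcal{E}/U$. They have dimension $n$, and for every non-empty $J\subseteq\{0,\ldots,t\}$,
\begin{equation}\label{Eq:Spread}
\dim\sum_{i\in J}\overline T_i\ge n+3h(|J|-1).
\end{equation}
If $0\notin J$, this holds because the procedure has stopped. If $0\in J$ and $|J|\ge2$, the sum is $\overline{\mathcal{E}}$, whose dimension is at least $n+3hs$.

\item {\em Random projection.} Let $\phi:\overline{\mathcal{E}}\rightarrow\F{q}^{n-h}$ be a uniformly random linear map, and let $Z_i=\overline T_i\cap\ker\phi$. The probability that $\phi$ fails to be onto on some $\overline T_i$ is at most $(s+1)q^{-h}\le1/2$.

If the sum of the $Z_i$ is not direct, a shortest relation provides a set $J$ of size $k+1\ge2$ and vectors $v_i\in Z_i$, $i\in J$, which have sum zero and span a space of dimension $k$. By (\ref{Eq:Spread}), at most $q^{(n-3h)k}$ tuples of $\prod_{i\in J}\overline T_i$ have sum zero. A tuple spanning a space of dimension $k$ lies in $\ker\phi$ with probability $q^{-(n-h)k}$. So the sum fails to be direct with probability at most
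\[
\sum_{k\ge1}\binom{s+1}{k+1}q^{-2hk}\le\sum_{k\ge1}\left(\frac{s+1}{2s+2}\right)^{2k}=\frac13 .
\]

Hence for some $\phi$ the $Z_i$ all have dimension $h$ and their sum is direct. There is then a linear map $\psi:\overline{\mathcal{E}}\rightarrow\F{q}^h$ which is bijective on every $Z_i$. The map $(\phi,\psi)$ is bijective on every $\overline T_i$. The preimage in $\mathcal{E}$ of its kernel is a common complement of $T_0,\ldots,T_s$, that is, the graph of a suitable matrix $A$.
\end{itemize}

For the upper bound we recall the covering of \cite{GY09}. Take the zero matrix and the $n(q-1)$ matrices whose only non-zero entry lies in a fixed row. If $A$ is invertible, some entry of this row has a non-zero cofactor, and a change of this entry makes $A$ singular.

Finally, the first assertion must not apply to $s=K_q(n)$. Since $2K_q(n)+2\le2nq$, this gives the lower bound.
\end{proof}

\section{Conclusion}

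We have compared the GV bound in rank metric with the smallest code at which its proof can stop. For square matrices of constant rate the bound gives the right exponent. When $d/(m-d+1)$ is large it is too small by a large factor, whatever choices the greedy procedure makes. For fixed $q$ and $m-d$, the smallest maximal codes have a size which is unbounded but polynomial in $n$.

Several gaps remain. We do not know whether $\sigma_q(n)$ is closer to $n$ or to $n^2$ for fixed $q$. Since $K_q(n)\le n(q-1)+1$, a superlinear lower bound would have to use the minimum distance. We do not know either whether the logarithm can be removed from theorem \ref{Theo:Covering}, or whether the factor $q^n$ in theorem \ref{Theo:Upper}, which comes from the spacing between the sizes of MRD-codes, can be made polynomial for all parameters. Our constructions are random and in general not linear, and it would be interesting to find explicit or linear maximal codes of the same sizes.

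\begin{thebibliography}{99}

\bibitem{Beutelspacher}
A.~Beutelspacher, Blocking sets and partial spreads in finite projective spaces, {\em Geom. Dedicata} 9 (1980), 425--449.

\bibitem{BR}
E.~Byrne and A.~Ravagnani, Covering radius of matrix codes endowed with the rank metric, {\em SIAM J. Discrete Math.} 31 (2017), 927--944.

\bibitem{Delsarte}
P.~Delsarte, Bilinear forms over a finite field, with applications to coding theory, {\em J. Combin. Theory Ser. A} 25 (1978), 226--241.

\bibitem{Gabidulin}
E.~M.~Gabidulin, Theory of codes with maximum rank distance, {\em Problems Inform. Transmission} 21 (1985), 1--12.

\bibitem{GS}
A.~G\'acs and T.~Sz\H{o}nyi, On maximal partial spreads in $PG(n,q)$, {\em Des. Codes Cryptogr.} 29 (2003), 123--129.

\bibitem{GY08}
M.~Gadouleau and Z.~Yan, Packing and covering properties of rank metric codes, {\em IEEE Trans. Inform. Theory} 54 (2008), 3873--3883.

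\bibitem{GY09}
M.~Gadouleau and Z.~Yan, Bounds on covering codes with the rank metric, {\em IEEE Commun. Lett.} 13 (2009), 691--693.

\bibitem{Glynn}
D.~G.~Glynn, A lower bound for maximal partial spreads in $PG(3,q)$, {\em Ars Combin.} 13 (1982), 39--40.

\bibitem{Govaerts}
P.~Govaerts, Small maximal partial $t$-spreads, {\em Bull. Belg. Math. Soc. Simon Stevin} 12 (2005), 607--615.

\bibitem{GR}
A.~Gruica and A.~Ravagnani, Common complements of linear subspaces and the sparseness of MRD codes, {\em SIAM J. Appl. Algebra Geom.} 6 (2022), 79--110.

\bibitem{HLNS}
O.~Heden, J.~Lehmann, E.~N\u{a}stase and P.~Sissokho, Extremal sizes of subspace partitions, arXiv:1104.2706.

\bibitem{Lee}
J.~Lee, Mixed moments and the joint distribution of random groups, arXiv:2210.04278.

\bibitem{Loidreau}
P.~Loidreau, Properties of codes in rank metric, arXiv:cs/0610057.

\bibitem{LuKumar}
H.-F.~Lu and P.~V.~Kumar, A unified construction of space-time codes with optimal rate-diversity tradeoff, {\em IEEE Trans. Inform. Theory} 51 (2005), 1709--1730.

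\bibitem{Roth}
R.~M.~Roth, Maximum-rank array codes and their application to crisscross error correction, {\em IEEE Trans. Inform. Theory} 37 (1991), 328--336.

\bibitem{SKK}
D.~Silva, F.~R.~Kschischang and R.~K\"otter, A rank-metric approach to error control in random network coding, {\em IEEE Trans. Inform. Theory} 54 (2008), 3951--3967.

\bibitem{Szego}
G.~Szeg\H{o}, {\em Orthogonal Polynomials}, 4th ed., American Mathematical Society, 1975.

\end{thebibliography}

\end{document}
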